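# Limits on Finding the Exact Jaccard Median

Claude

*Autonomous unpublished manuscript*

**Abstract**

The Jaccard median problem is NP-hard and has a PTAS. Two exact methods date from the 1980s: enumeration and vertex descent. We prove lower bounds for both and classify the exact problem.

- (a) There are instances with polynomially many sets on $n$ elements where, from a specified start, every descent needs $2^{\Omega(n)}$ steps to reach even a local optimum. This holds unconditionally, even if a step may change a small constant fraction of the elements.
- (b) Deciding whether an element belongs to an optimal median is $\mathrm{P^{NP}}$-complete, and finding a local optimum is PLS-complete. Both hold for distinct, unweighted sets.
- (c) An exact algorithm for $m$ sets with running time $2^{cn}(nm)^{O(1)}$ would solve CNF-SAT, with $N$ variables and polynomially many clauses of any width, in time $2^{cN+o(N)}$.
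- (d) The weighted problem is W[1]-hard in the dimension.

The first three results come from one construction, which writes a polynomial with exponentially large coefficients as the Jaccard objective of a small family of sets.

## 1 Introduction

The Jaccard similarity of two sets is $J(X,Y)=|X\cap Y|/|X\cup Y|$, and their Jaccard distance is $1-J(X,Y)$. For non-negative vectors, coordinatewise minima and maxima take the place of intersection and union. Given $m$ sets on $n$ elements, or $m$ vectors in dimension $n$, a Jaccard median minimizes the total distance to the input. This paper asks how hard it is to find one exactly.

Späth [13] showed that the coordinates of a median can be taken from those of the input. This leaves $m^n$ candidates for vectors and $2^n$ for sets. Watson [15] proposed a vertex-descent algorithm. Chierichetti, Kumar, Pandey, and Vassilvitskii [4] pointed out that no bound on its running time had been shown. They gave a PTAS, proved NP-hardness, and ruled out an FPTAS unless P = NP.

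These results leave room for much better exact algorithms. Descent might always stop after polynomially many steps. The base 2 might be reducible, and the exponent of $m$ might not need to grow with the dimension.

**Our results.** We begin with a construction (Theorem 3.1). Take any multilinear polynomial of constant degree, with integer coefficients written in binary. We build a polynomial-size family of sets whose total similarity equals that polynomial, up to shifting and positive scaling, on two adjacent layers of the Boolean cube. There is no local optimum outside these layers. The family contains no numbers: the coefficients are stored in the denominators $|X\cup Y|$.

We use the construction to classify the problem (Theorems 4.1 and 4.2). Deciding whether a given element lies in an optimal median is $\mathrm{P^{NP}}$-complete, and computing the optimal cost is $\mathrm{FP^{NP}}$-complete. Finding a set that no single insertion or deletion improves is PLS-complete. These results hold even when the input sets are distinct.

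We next show that any improvement on the base 2 of Späth's enumeration carries over to CNF-SAT with polynomially many clauses of unbounded width (Theorem 4.3). The reduction uses $2^{o(n)}$ sets, with repetitions.

Our lower bound for descent is unconditional (Theorem 5.1). For some $\delta>0$, we give a multi-set of $n^{O(1)}$ sets and a starting set with the following property. Any walk that never increases the cost, and changes at most $\delta n$ elements per step, takes at least $2^{\delta n}$ steps to reach a local optimum. This covers vertex descent with every pivoting rule, although the starting vertex is part of the example. Since there are only $2^n$ vertices, the bound is optimal up to the constant $\delta$.

Finally, a separate reduction shows that the weighted problem has no algorithm running in time $F(n)$ times a polynomial in the input length, for any computable $F$, unless FPT = W[1] (Theorem 6.1).

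**Related work.** Work since [4] includes the Jaccard center [2], coresets [3], and multi-label prediction [17]. We know of no published lower bound for the exact median beyond those of [4].

The Kendall $\tau$ and edit distances also have NP-hard median problems, but their costs are polynomially bounded integers. Strict descent therefore takes polynomially many steps, and logarithmically many NP queries give the optimal cost. For Kendall $\tau$, the winner problem is complete for $\mathrm{P^{NP[\log]}}$ [6]. Our results show that the Jaccard median lacks the first property, and lacks the second unless P = NP.

Several of our ingredients have precedents. Wojtczak [16] stored large numbers in small denominators to prove strong NP-hardness of rational knapsack problems. Kraiczy and Elkind [9] used small differences of harmonic sums to obtain superpolynomial local search paths in approval voting. Alternating between two copies of a circuit is standard in the theory of PLS [8, 11], and long paths without shortcuts appear in [7]. We also use arithmetic codes (see [14]) and Schuler's width reduction [12]. A gadget that fixes the size of the median already appears in [4]; ours must also tie two sizes exactly and exclude all other local optima.

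We use neither the exponential time hypothesis nor its strong form for bounded-width formulas. Refutations were announced in 2026 (see [1]).

## 2 Preliminaries

An instance is a multi-set $\mathcal S$ of $m$ non-empty subsets of a ground set $U$, with $|U|=n$. Repeated sets are listed explicitly and count towards $m$. We write $J(M,\mathcal S)=\sum_{S\in\mathcal S}J(M,S)$. The *cost* of $M$ is $D(M,\mathcal S)=m-J(M,\mathcal S)$. Two sets are *neighbors* if they differ in one element.

DEFINITION 2.1. (Optimal and local medians) *A set $M\subseteq U$ is an* optimal median *if it minimizes the cost. It is a* local median *if none of its neighbors has smaller cost.*

DEFINITION 2.2. (Weighted similarity) *For non-negative vectors $X,Y$, not both zero, let $J(X,Y)=\sum_i\min(X_i,Y_i)/\sum_i\max(X_i,Y_i)$. Cost and optimal medians are defined as for sets.*

A vector is *canonical* if each of its coordinates equals the same coordinate of some input vector. There is always a canonical optimal median [13]; see also [4, Appendix D].

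We identify a set $X$ with its indicator vector. The monomial $x_T$ equals 1 if $T\subseteq X$, and 0 otherwise.

## 3 Writing a polynomial as a Jaccard instance

Fix a set $W$ of $w\ge6$ elements and integers $0\le t<w$, $1\le r\le w$, and $L\ge1$. Let $f=\sum_{T\subseteq W}f_Tx_T$ have degree at most $r$ and integer coefficients with $|f_T|\le2^L$.

We add a special element $*$ and a set $Y$ of $r+L$ padding elements. Let
$$U_0=W\cup\{*\}\cup Y,\qquad n_0=|U_0|=w+r+L+1.$$
The intended medians form the family
$$\mathcal M=\{X\cup\{*\}\ :\ X\subseteq W,\ |X|\in\{t,t+1\}\}.$$

We treat two variants together, indexed by $\pi\in\{0,1\}$. When $\pi=0$, the ground set is $U_0$. When $\pi=1$, every copy of every input set also receives one new *private* element, which makes all the sets distinct. We omit private elements when naming sets. In both variants, the similarity of $M\subseteq U_0$ to a copy of $S\subseteq U_0$ is $|M\cap S|/(|M\cup S|+\pi)$. Put $b=t+1+\pi$.

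We first build a gadget that drives the median into $\mathcal M$ (Section 3.1). We then write $f$ using signed multiplicities (Section 3.2), and finally remove the signs (Section 3.3).

### 3.1 A gadget with two optimal layers

Let $\beta=(1+\pi)(b+2)$ and $\alpha=b(w+2+\pi)-2\beta$. For each $u\in W$, the gadget $\mathcal B$ contains $\alpha$ copies of $\{u\}$ and $\beta$ copies of $\{u,*\}$.

We have $\alpha=bw-4$ if $\pi=0$, and $\alpha=b(w-1)-8$ if $\pi=1$, so $\alpha>0$. Also $b<\beta/(1+\pi)$, which gives $\alpha<\beta w$.

LEMMA 3.1. *The function $J(\cdot,\mathcal B)$ is constant on $\mathcal M$. Every $M\subseteq U_0$ outside $\mathcal M$ has a neighbor $M'\subseteq U_0$ with $J(M',\mathcal B)\ge J(M,\mathcal B)+(n_0+3)^{-5}$.*

*Proof.* For two neighbors, all the denominators involved lie among five consecutive integers, each at most $n_0+3$. It therefore suffices to find a strict improvement.

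If $M$ misses $W\cup\{*\}$, its similarity is zero and we add $*$. If $M$ meets $W\cup\{*\}$ and contains a padding element, we delete that element. This shrinks every union and preserves every intersection.

Suppose $M\subseteq W$ and $|M|=k\ge1$. Then
$$J(M,\mathcal B)=\frac{\alpha k}{k+\pi}+\frac{\beta k}{k+1+\pi},$$
which is strictly increasing in $k$. If $k<w$, we add an element of $W$. If $k=w$, adding $*$ gains
$$\frac{w}{w+1+\pi}\Big(\beta-\frac{\alpha}{w+\pi}\Big)>0.$$

Finally, let $M=X\cup\{*\}$ with $X\subseteq W$, and put $h=|X|+1+\pi$. Then
$$J(M,\mathcal B)=\frac{(\alpha+2\beta)|X|}{h}+\frac{\beta(w-|X|)}{h+1}
=\alpha+\beta+(1+\pi)(w+2+\pi)\Big(\frac{b+2}{h+1}-\frac bh\Big).$$
When $h$ increases by one, the last factor changes by
$$\frac{2(b-h)}{h(h+1)(h+2)}.$$
This is positive for $|X|<t$, zero for $|X|=t$, and negative for $|X|>t$. □

### 3.2 Storing the coefficients in denominators

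For a non-empty $I\subseteq W$ with $|I|\le r$, and for $r\le e\le r+L$, let $S_{I,e}$ consist of $I$ and the first $e-|I|$ padding elements. Write $E=b+e$. For $X\cup\{*\}\in\mathcal M$, let $\theta=|X|-t\in\{0,1\}$. The similarity of $X\cup\{*\}$ to $S_{I,e}$ is
$$\sigma_{I,e}=\frac{|I\cap X|}{E+\theta-|I\cap X|}.$$

Call a function on $\mathcal M$ *light* if it is an integer combination of the $\sigma_{I,e}$ whose coefficients have total absolute value $n_0^{O(r)}$. Let $Q=\operatorname{lcm}(1,\dots,L+1)$ and $\gamma=r!/Q$.

The plan is to isolate each monomial by inclusion–exclusion, divide it by small integers, and assemble its coefficient from partial fractions.

LEMMA 3.2. *The function $\gamma(f-f_\emptyset)$ is light, and the combination can be found in time $n_0^{O(r)}$.*

*Proof.* For integers $F>s\ge0$, taking $s$ finite differences of $a\mapsto1/(F-a)$ gives
$$\sum_{a=0}^s(-1)^{s-a}\binom sa\frac1{F-a}=\frac1{F\binom{F-1}{s}}.\tag{3.1}$$
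With $F=L+1$ and $s=\lfloor L/2\rfloor$, the left side is an integer multiple of $1/Q$. Hence $Q\ge(L+1)\binom Ls\ge2^L$.

Fix $T\subseteq W$ of size $s$, where $1\le s\le r$, and define
$$\Phi_e=\sum_{\emptyset\ne I\subseteq T}(-1)^{s-|I|}\sigma_{I,e}.$$
We may include $I=\emptyset$, whose term is zero. If some $u\in T$ is missing from $X$, the terms with and without $u$ cancel. If $T\subseteq X$, we use $a/(F-a)=F/(F-a)-1$ and (3.1) with $F=E+\theta$. In both cases,
$$\Phi_e=x_T\Big/\binom{E+\theta-1}{s}.$$
By checking $\theta=0$ and $\theta=1$, we obtain two light functions:
$$G_e=\binom{E-1}s\Phi_e=x_T\Big(1-\frac{s\theta}E\Big),\qquad
H_e=\binom Es\Phi_e=x_T\Big(1+\frac{s(1-\theta)}{E-s}\Big).$$
Taking $e=r$ shows that $x_T=(E+1)G_{e+1}-EG_e$ is light.

Now let $1\le p\le L+1$. Since $e$ ranges over $L+1$ consecutive values, we can choose $e$ and $e'$ such that $p$ divides both $E=b+e$ and $E'-s=b+e'-s$. Then
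$$\frac Ep\,(x_T-G_e)+\frac{E'-s}p\,(H_{e'}-x_T)=\frac{s\,x_T}{p}.\tag{3.2}$$
Thus $s\,x_T/p$ is light.

Factor $Q$ into powers $q$ of distinct primes; each $q$ is at most $L+1$. The Chinese remainder theorem gives integers $c_0$ and $0\le c_q<q$ with
$$\frac{f_T}Q=c_0+\sum_q\frac{c_q}q.$$
Since $|f_T|\le Q$, we have $|c_0|\le L+2$. By (3.2),
$$\gamma f_Tx_T=\frac{r!}s\Big(c_0\,s\,x_T+\sum_qc_q\frac{s\,x_T}q\Big)$$
is light. We sum over the at most $(w+1)^r$ choices of $T$. Every step can be carried out within the stated time. □

### 3.3 The instance

THEOREM 3.1. *For either value of $\pi$, one can construct in time $n_0^{O(r)}$ an instance $\mathcal S$ and rationals $\kappa$ and $\gamma>0$ such that:*

*i. $J(X\cup\{*\},\mathcal S)=\kappa+\gamma f(X)$ for every $X\cup\{*\}\in\mathcal M$.*

*ii. Every local median belongs to $\mathcal M$.*

*iii. If $\pi=0$, then $n=w+r+L+1$, and every set in $\mathcal M$ has smaller cost than every set outside $\mathcal M$. If $\pi=1$, the input sets are distinct.*

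*Proof.* Let $c_{I,e}$ be the coefficients from Lemma 3.2, and let $C=\max|c_{I,e}|$. Put $\Pi_e=(E-r)(E-r+1)\cdots(E+1)$. For every admissible pair $(I,e)$, give $S_{I,e}$ the multiplicity $c_{I,e}+C\Pi_e\ge0$.

This adds $C\sum_{I,e}\Pi_e\sigma_{I,e}$ to the objective. On $\mathcal M$, the added function takes integer values and is invariant under permutations of $W$. It therefore equals $\kappa_0+\kappa_1\theta$ for some integers $\kappa_0,\kappa_1$.

The total similarity to the $w$ singletons $\{u\}$ is $(t+\theta)/(b+\theta)$. It grows by $(1+\pi)/(b(b+1))$ when $\theta$ goes from 0 to 1. So we can cancel $\kappa_1\theta$ by giving each singleton the additional integer multiplicity $-\kappa_1b(b+1)/(1+\pi)$.

Call the resulting signed family $\mathcal P$. On $\mathcal M$, its total similarity is $\gamma f$ plus a constant. Let $m_1=n_0^{O(r)}$ be the total absolute value of the multiplicities assigned above. Set
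$$\mu=3(m_1+1)(n_0+3)^5,\qquad\mathcal S=\mu\mathcal B+\mathcal P.$$
Only singletons can have negative multiplicity in $\mathcal P$, and $\mu\alpha>m_1$. Hence $\mathcal S$ is a multi-set of size $n_0^{O(r)}$. Part (i) follows from Lemma 3.1.

For $M\subseteq U_0$ we have $|J(M,\mathcal P)|\le m_1$, while the move in Lemma 3.1 gains more than $2m_1$ on $\mu\mathcal B$. Thus no subset of $U_0$ outside $\mathcal M$ is a local median. The same lemma shows that, among subsets of $U_0$, the maximum of $J(\cdot,\mu\mathcal B)$ is attained on all of $\mathcal M$, and that every other subset falls short by more than $2m_1$. This proves (iii).

It remains to exclude local medians $M$ that contain a private element. Let $k=|M|$. Call the copies of $\{u\}$ and $\{u,*\}$ *small*. Each has at most three elements, and at most $m_1$ input sets are not small. Every element of $W\cup\{*\}$ lies in at least $\mu$ small sets.

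Suppose $M$ misses $W\cup\{*\}$. The small sets meet $M$ only in private elements, so $J(M,\mathcal S)\le m_1+1$. Adding $*$ gains at least $\mu/(k+3)$ on the sets containing $*$, and loses at most $(m_1+1)/(k+1)$ on the others. This is an improvement.

Otherwise, delete from $M$ a private element, say that of $S_0$. The similarity to $S_0$ drops by at most $1/k$, and no other similarity drops. Every small $S\ne S_0$ gains at least $|M\cap S|/((k+1)(k+2))$. At least $k-n_0-m_1$ elements of $M$ are private elements of small sets, so
$$\sum_{S\ne S_0\text{ small}}|M\cap S|\ \ge\ \mu+(k-n_0-m_1)-3\ \ge\ k+6.$$
Since $k(k+6)>(k+1)(k+2)$, this too is an improvement. □

## 4 Hardness of the binary Jaccard median

We first pass from two layers to a whole cube. Let $g$ be a multilinear integer polynomial in $N\ge3$ variables, of degree at most a constant $r\ge2$. Take $W=\{u_1,v_1,\dots,u_N,v_N\}$ and $t=N$, and write $u_i,v_i$ also for the indicator variables. Put $z_i=(1+u_i-v_i)/2$ and
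$$f=2^{r+1}N\,g(z)+\sum_i(u_i-v_i)-(2B+1)\sum_i(1-u_i)(1-v_i).\tag{4.1}$$
Here $B=2^{r+1}N\sum_T|g_T|+N$ bounds the absolute value of the first two terms together.

The polynomial $f$ is multilinear, has degree at most $r$, and has integer coefficients at most $O(\log N)$ bits longer than those of $g$. Let $\mathcal S_g$ be the instance that Theorem 3.1 builds from $f$, in polynomial time. For $x\in\{0,1\}^N$, define
$$M_x=\{*\}\cup\{u_i:x_i=1\}\cup\{v_i:x_i=0\}.$$

LEMMA 4.1. *The instance $\mathcal S_g$ has the following properties.*

*i. Every local median equals $M_x$ for some $x$ at which no single flip increases $g$.*

*ii. If $M\in\mathcal M$ costs no more than $M_x$, then $z(M)$ is a vertex or the midpoint of an edge of the cube, and $g(z(M))>g(x)-1$.*

*iii. Every optimal median equals $M_x$ for a maximizer $x$ of $g$, and $\max g$ can be computed from the optimal cost.*

*Proof.* A local median lies in $\mathcal M$. If it has $N+1$ elements of $W$, it contains both $u_i$ and $v_i$ for some $i$. Since $g$ is affine in $z_i$, deleting $u_i$ and deleting $v_i$ change $f$ by opposite amounts. These amounts are odd, because the first term of (4.1) is always even. So one of the two deletions is an improvement.

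If the median has $N$ elements of $W$ and misses a whole pair, adding an element of that pair is an improvement. Hence it equals some $M_x$. If flipping $x_i$ increased $g$, adding the missing element of pair $i$ would increase $f$ by at least $2^rN-1$. This proves (i).

In (ii), the last term of (4.1) forces $M$ to meet every pair. At most one pair is then contained in $M$, so $z(M)$ has the stated form. The second term of (4.1) varies by at most $2N$, so $g(z(M))\ge g(x)-2^{-r}$.

The first claim of (iii) follows from (i) and (ii). For the second, $g(x)$ is the integer nearest to $f/(2^{r+1}N)$ at $M_x$. □

### 4.1 Optimal and local medians

We use three results of Krentel [10]. Computing the lexicographically largest satisfying assignment of a Boolean formula is $\mathrm{FP^{NP}}$-complete under metric reductions. Deciding whether that assignment exists and ends in 1 is $\mathrm{P^{NP}}$-complete. Finally, if every function in $\mathrm{FP^{NP}}$ can be computed in polynomial time with logarithmically many NP queries, then P = NP.

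THEOREM 4.1. *Deciding whether a given element belongs to some optimal median is $\mathrm{P^{NP}}$-complete. Computing the optimal cost is $\mathrm{FP^{NP}}$-complete under metric reductions. Both statements hold when the input sets are distinct.*

*Proof.* After multiplication by $n!$, all costs are integers of polynomial length. Binary search with an NP oracle finds the optimal cost, and one more query settles the question about the element.

For hardness, take a formula $\varphi(x_1,\dots,x_k)$ with gates of fan-in at most two. Introduce a variable for each gate, with $o$ for the output. Add one more gate $o'=o\wedge x_k$. The number $V$ of gates that are inconsistent with their inputs is an integer polynomial of degree at most three. Let $g$ be the multilinear form of
$$o\cdot\Big(1+\sum_{i=1}^k2^{k-i}x_i\Big)-2^{k+1}V.$$
Every maximizer has $V=0$. If $\varphi$ is unsatisfiable, then $\max g=0$ and $o'=0$ at every maximizer. Otherwise the maximizer is unique, $\max g-1$ is the largest satisfying assignment read in binary, and $o'$ is its last bit.

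We apply Lemma 4.1(iii) with $\pi=1$, and ask about the element $u_i$ corresponding to $o'$. □

In particular, logarithmically many NP queries do not suffice to compute the optimal cost in polynomial time, unless P = NP.

THEOREM 4.2. *Finding a local median is PLS-complete, even when the input sets are distinct.*

*Proof.* The same scaling by $n!$ places the problem in PLS. Schäffer and Yannakakis [11] proved that it is PLS-complete to find a cut of an integer-weighted graph that cannot be improved by moving one vertex. For edge weights $c_{ij}$, the weight of a cut is $g(x)=\sum_{ij}c_{ij}(x_i+x_j-2x_ix_j)$. We apply Lemma 4.1(i) with $\pi=1$. □

### 4.2 The cost of enumeration

Here we cannot afford two elements per variable, so we use Theorem 3.1 directly.

THEOREM 4.3. *Suppose that, for a constant $c>0$, the optimal cost of every multi-set of $m$ sets on $n$ elements can be computed in time $2^{cn}(nm)^{O(1)}$. Then satisfiability of CNF formulas with $N$ variables and $N^{O(1)}$ clauses of any width can be decided in time $2^{cN+o(N)}$.*

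*Proof.* Let the formula have $K$ clauses, and put $r=\lceil\sqrt N\rceil$. We reduce the width as in [12]. A *round* chooses a clause with more than $r$ literals, sets its first $r$ literals to false, and simplifies the formula. After any sequence of rounds, we cut every clause down to at most its first $r$ literals. A sequence has at most $N/r$ rounds, so this produces at most $(K+1)^{N/r}=2^{o(N)}$ formulas.

If one of them is satisfiable, so is the original. Conversely, fix a satisfying assignment, and keep choosing long clauses whose first $r$ literals it falsifies. When none remains, it satisfies the cut formula.

For each cut formula, let $f$ be minus the number of falsified clauses. This polynomial has degree at most $r$ and coefficients of absolute value at most $K$. Apply Theorem 3.1 with $\pi=0$, with $W$ the set of all $N$ variables, and with each $t=0,\dots,N-1$. The optimal costs determine $\max f$, which is zero exactly when the cut formula is satisfiable. Each instance has $n=N+O(\sqrt N)$, and its size and construction time are $N^{O(\sqrt N)}=2^{o(N)}$. □

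## 5 An exponential lower bound for descent

We now choose $g$ so that climbing it runs a counter. The counter is stored in an error-correcting code, which prevents even a large step from skipping ahead.

Let $\ell$ be a multiple of 20 and put $\rho=\ell/20$. For integers $0\le P,a<2^\ell$, let $\operatorname{code}(a)$ consist of $a$ written in $\ell$ bits, followed by $Pa$ written in $2\ell$ bits.

LEMMA 5.1. *For some $P$, any two distinct codewords differ in more than $2\rho$ positions.*

*Proof.* Suppose that $\operatorname{code}(a)$ and $\operatorname{code}(a')$, with $a\ne a'$, differ in at most $\ell/10$ positions. Their coordinatewise difference is a vector in $\{0,\pm1\}^{3\ell}$ with at most $\ell/10$ non-zero entries. This vector determines $a-a'$ and $P(a-a')$, and hence $P$. There are at most $(60\mathrm e)^{\ell/10}<2^\ell$ such vectors, so some value of $P$ never arises. □

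Fix this $P$. Two ripple-carry adders, adding the constants 1 and $P$, give a circuit $\Gamma$ that maps $\operatorname{code}(a)$ to $\operatorname{code}(a+1)$ whenever $a+1<2^\ell$. It has $s=\Theta(\ell)$ gates of fan-in at most two, listed in topological order, of which $3\ell$ distinct gates are outputs.

A *state* has $N=3s$ bits, divided into two registers $R_0,R_1$ and a clock $c$, each of length $s$. A register holds one bit per gate, and $\operatorname{out}(R)$ denotes its bits at the output gates. For $e\in\{0,1\}$ and $0\le i<s$, the clock is in *phase* $(e,i)$ if its first $i$ bits equal $1-e$ and the rest equal $e$.

DEFINITION 5.1. (Valid states) *A state is* valid, *with* counter *$a$, if its clock is in some phase $(e,i)$ and:*

- *$\operatorname{out}(R_e)=\operatorname{code}(a)$ and $a<2^{\ell-1}$;*
- *the first $i$ bits of $R_{1-e}$ are the values of the first $i$ gates of $\Gamma$ on input $\operatorname{out}(R_e)$.*

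*Its* score *is $2sa+2i+\chi$, where $\chi=1$ if bit $i+1$ of $R_{1-e}$ is also correct, and $\chi=0$ otherwise.*

LEMMA 5.2. *If a valid state has counter less than $2^{\ell-1}-1$, some single flip gives a valid state of higher score. If two valid states differ in at most $\rho$ bits, their counters differ by at most one.*

*Proof.* If $\chi=0$, flip bit $i+1$ of $R_{1-e}$. If $\chi=1$, flip bit $i+1$ of the clock. The phase then becomes $(e,i+1)$, unless $i+1=s$, in which case it becomes $(1-e,0)$ and the counter becomes $a+1$. In each case the state remains valid and the score increases.

Now take two valid states within distance $\rho$, with counters $a$ and $a'$. If their phases have the same $e$, Lemma 5.1 gives $a=a'$.

Otherwise the phases are $(e,i)$ and $(1-e,i')$, and the clocks differ in $s-|i-i'|$ positions. By symmetry we may assume $i\ge s-\rho$. In the first state, $\operatorname{out}(R_{1-e})$ is then within distance $\rho$ of $\operatorname{code}(a+1)$. In the second state it equals $\operatorname{code}(a')$. These two codewords are within distance $2\rho$, so $a'=a+1$. □

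LEMMA 5.3. *Let $K=4s^22^\ell$. There is a multilinear polynomial $g$ of degree at most five, with integer coefficients of $O(\ell)$ bits, that equals the score on valid states and is at most $-K-2$ on all other states. Every score lies in $[0,K]$.*

*Proof.* Let $h=\sum_{j<s}(c_j-c_{j+1})^2$. The clock is in some phase exactly when $h\le1$. Let $\phi_{e,i}$ be the indicator of $(c_i,c_{i+1})=(1-e,e)$ if $i\ge1$, and of $c_1=c_s=e$ if $i=0$. It has degree two, and when $h\le1$ it indicates phase $(e,i)$.

Let $A_e$ and $B_e$ be the linear forms giving the two numbers written in $\operatorname{out}(R_e)$, and let $\tau_e$ be the top bit of $A_e$. Let $\varepsilon_{e,j}$ indicate that bit $j$ of $R_{1-e}$ disagrees with gate $j$ applied to its predecessor bits, read from $R_{1-e}$ and $\operatorname{out}(R_e)$. It has degree at most three. Define
$$V=h(h-1)+\sum_{e,i}\phi_{e,i}\Big((B_e-PA_e)^2+\tau_e+\sum_{j\le i}\varepsilon_{e,j}\Big),$$
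$$G=\sum_{e,i}\phi_{e,i}\,\big(2sA_e+2i+1-\varepsilon_{e,i+1}\big).$$
Then $V$ is a non-negative integer that vanishes exactly on valid states. Also $0\le G\le K$ on all states, and $G$ is the score on valid ones. Take $g$ to be the multilinear form of $G-(2K+2)V$. □

THEOREM 5.1. *There is a constant $\delta>0$ such that, for every sufficiently large $n$, there are a multi-set $\mathcal S$ of $n^{O(1)}$ sets on $n$ elements and a set $M_0$ with the following property. Let $M_0,M_1,\dots,M_T$ be any sequence that ends at a local median and satisfies*
$$D(M_{j+1},\mathcal S)\le D(M_j,\mathcal S)\quad\text{and}\quad|M_{j+1}\,\triangle\,M_j|\le\delta n\qquad\text{for all }j<T.$$
*Then $T\ge2^{\delta n}$.*

*Proof.* Take $\mathcal S=\mathcal S_g$, with $g$ from Lemma 5.3 and $\pi=0$. The ground set has $O(\ell)$ elements. By choosing $\ell=\Theta(n)$ and enlarging $L$, we make its size exactly $n$. The number of sets is $n^{O(1)}$. Choose $\delta$ so that $\delta n\le\rho$.

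Let $M_0=M_x$, where $x$ is a valid state with counter 0. By Theorem 3.1(iii), every $M_j$ lies in $\mathcal M$. By Lemma 4.1(ii), each $z(M_j)$ is a vertex or an edge midpoint, and $g(z(M_j))>-1$.

The value of $g$ at a midpoint is the average of its values at the endpoints. If either endpoint is invalid, this average is at most $-1$ by Lemma 5.3. Hence $z(M_j)$ is a valid state or the midpoint of two valid states.

Let $x^j$ record which of $u_1,\dots,u_N$ belong to $M_j$. It equals $z(M_j)$ or one of these two endpoints, so it is valid. Consecutive states $x^j$ differ in at most $\rho$ bits. By Lemma 5.2, the counter grows by at most one per step.

By Lemma 4.1(i), no flip increases $g$ at $x^T$. Lemma 5.2 then shows that its counter is $2^{\ell-1}-1$. Therefore $T\ge2^{\ell-1}-1\ge2^{\delta n}$. □

Sets of unbounded size are necessary here. If all input sets have at most $d$ elements and $|M|=k\ge1$, then $k(k+1)\cdots(k+d)\,J(M,\mathcal S)$ is an integer. For fixed $d$ there are thus only polynomially many possible costs, and every strict descent is short. This applies to the NP-hard two-element instances of [4].

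## 6 Hardness of the weighted Jaccard median

In fixed dimension, Späth's enumeration takes polynomial time. We show that the degree of the polynomial must grow with the dimension, unless FPT = W[1].

We reduce from $k$-SUM. The input is a set $A$ of non-negative integers and a target $\tau$. The question is whether some $z\in A^k$ has $\sum_iz_i=\tau$.

The reduction scales $A^k$ down to a tiny grid. Vectors placed at the balanced corners of the grid contribute a multiple of $k\sum_iz_i^2-(\sum_iz_i)^2$ to the second-order expansion of the similarity. Vectors that are very large in one extra coordinate cancel the sum of squares. Two more vectors move the peak to $\sum_iz_i=\tau$. The proof is in Appendix A.

THEOREM 6.1. *For even $k\ge4$, $k$-SUM reduces to computing the optimal cost of a multi-set of $2^{O(k)}|A|$ rational vectors in dimension $k+1$. The reduction takes time $2^{O(k)}$ times a polynomial in the input length. Consequently, the weighted Jaccard median problem, with coordinates written in binary, is W[1]-hard when parameterized by the dimension.*

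## 7 Conclusions

The denominators of the Jaccard similarity allow a plain family of sets to simulate a problem with binary weights. This gives completeness for $\mathrm{P^{NP}}$ and for PLS, and exponentially long descents, for a problem that has a PTAS. Two questions remain. Our long descents begin at a chosen set, and it would be interesting to obtain them from a standard start, such as the best input set. In the weighted case, we do not know whether the exponent $n$ in Späth's $m^n$ can be reduced by a constant factor.

## Appendix

### A Proof of Theorem 6.1

We first recall why this form of $k$-SUM is hard. PERFECT CODE asks for $k$ vertices whose closed neighborhoods partition the vertices of a graph, and is W[1]-hard [5]. By adding isolated vertices we may assume that $k\ge4$ is even. Write each closed neighborhood as a number with digits 0 and 1 in base $k+1$, and let the target have all digits equal to 1. A sum of $k$ such numbers has no carries, so it equals the target exactly when the neighborhoods form a partition.

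**The instance.** After shifting $A$ and $\tau$ and discarding trivial cases, assume that $\tau\ge0$ and $A=\{0=a_0<a_1<\dots<a_q=R\}$ with $q\ge1$. Put $a_{-1}=0$ and
$$\mu=(q+1)\binom k{k/2},\qquad\lambda_j=\mu k(a_{j+1}-a_{j-1})\quad(0\le j<q),$$
$$\zeta=kR+\tfrac12\mu Rk(k-1)+2(\mu-1)\tau.$$
Let $\Lambda=\mu kR+\tau$ and $\eta=\Lambda^{-C}$, where $C$ is a large absolute integer constant. With $\omega=1/(k+1)$, define
$$[\xi;v]=(\omega+\xi,\ \omega-\eta v_1,\ \dots,\ \omega-\eta v_k)\qquad\text{for }\xi\ge0,\ v\in[0,R]^k.$$
These vectors are positive, and
$$J([\xi;z],[\xi';v])=\frac{1+\min(\xi,\xi')-\eta\sum_i\max(z_i,v_i)}{1+\max(\xi,\xi')-\eta\sum_i\min(z_i,v_i)}.\tag{A.1}$$
The instance consists of:

- *corner vectors*: $2(k-1)(q+1)$ copies of $[0;R\mathbf 1_I]$ for every $I\subseteq\{1,\dots,k\}$ of size $k/2$, making $2(k-1)\mu$ in all;
- *far vectors*: $[1/(\eta\lambda_j)-1;\ a_j\mathbf 1]$ for $0\le j<q$;
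- the two vectors $[0;R\mathbf 1]$ and $[\eta\zeta;\mathbf 0]$.

Its size and construction time are as claimed.

**The extra coordinate.** Some optimal median is canonical, and so has the form $[\xi;z]$ with $\xi\ge0$ and $z\in A^k$. Suppose that $\xi>0$, and replace $\xi$ by 0. Since $\eta kR\le1/2$, (A.1) shows that each corner vector gains at least $\xi/(2(1+\xi))$. Only the $q+1$ input vectors with $\xi'>0$ can lose, and each loses at most $2\xi/(1+\xi)$. There are more than $4(q+1)$ corner vectors, so the total similarity increases. Hence $\xi=0$.

**The expansion.** Let $z\in A^k$, and write $Z=\sum_iz_i$, $z_I=\sum_{i\in I}z_i$, and $d_I=2z_I-Z$. Below, "const" is an explicit rational independent of $z$, and $\approx$ denotes equality up to $\Lambda^{O(1)}\eta^3$, with an exponent independent of $C$.

The similarity of $[0;z]$ to the corner vector for $I$ is
$$1+\frac{\eta(d_I-Rk/2)}{1-\eta z_I}\approx1+\eta(d_I-Rk/2)+\eta^2z_I(d_I-Rk/2).$$
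Over all $I$ of size $k/2$, the average of $d_I$ is 0 and that of $z_I$ is $Z/2$. The average of $z_Id_I$ equals that of $d_I^2/2$, which is $(k\sum_iz_i^2-Z^2)/(2(k-1))$. So the corner vectors contribute
$$\approx\text{const}+\mu\eta^2\Big(k\sum_iz_i^2-Z^2-\tfrac12Rk(k-1)Z\Big).\tag{A.2}$$

The $j$th far vector contributes $\approx\eta\lambda_j-\eta^2\lambda_j\sum_i\max(z_i,a_j)$. On the interval $(a_l,a_{l+1})$, the function $y\mapsto\sum_j\lambda_j\max(y,a_j)$ has slope $\sum_{j\le l}\lambda_j=\mu k(a_l+a_{l+1})$. On $A$ it therefore equals $\mu ky^2$ plus a constant. So the far vectors contribute
$$\approx\text{const}-\mu\eta^2k\sum_iz_i^2.\tag{A.3}$$

The last two vectors contribute
$$\frac{1-\eta kR}{1-\eta Z}+\frac{1-\eta Z}{1+\eta\zeta}\approx\text{const}+\eta^2\big(Z^2+(\zeta-kR)Z\big).\tag{A.4}$$

Adding (A.2)–(A.4) and substituting $\zeta$, we find that the total similarity is
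$$\approx\text{const}-(\mu-1)\,\eta^2(Z-\tau)^2.$$
For large enough $C$ the error is below $\eta^2/3$. Since $Z-\tau$ is an integer and $\mu\ge2$, the optimal cost determines whether some $z\in A^k$ has $Z=\tau$. □
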